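# THE JOINT IDENTIFIABILITY OF GRAPHS AND VERTEX SIGNALS UNDER HIGHER ORDER READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A readout compresses a graph with matrix $M$ and a vertex signal $X\in\mathbb R^{n\times d}$ into one permutation invariant vector. We call it *lossless* if, for generic $X$, this vector determines both the graph and the signal up to relabelling. We study how many channels $d$ this requires. Our readout pairs the propagated signals $X,MX,\dots,M^KX$ with the monomials of degree less than $p$ in the channels. For each $p\ge3$, it is lossless on every graph with $O(\max(m,n/K)^{1/(p-1)})$ channels, where $m$ is the largest eigenvalue multiplicity of $M$. This order is necessary on every graph with $m(K+1)\le n$. In the worst case it is necessary for all invariant polynomial readouts of the same degrees in $M$ and $X$. We also show that, for multilinear readouts containing the third moment and the Gram terms, one extra channel turns local identifiability into losslessness.

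## 1 INTRODUCTION

A graph neural network (GNN) for a graph level task ends with a readout layer. Its inputs are a signal $X\in\mathbb R^{n\times d}$ and a symmetric matrix $M\in\mathrm{Sym}_n$, such as the adjacency or Laplacian matrix. It must satisfy
$$R(PMP^T,PX)=R(M,X)\tag{1}$$
for all permutation matrices $P$. One would like the vertex labels to be the only information it discards.

Anonymous (2026) measured the remaining loss by the generic fibre dimension $\delta$. They showed that the quadratic readout $(X^TX,X^TMX)$ has $\delta=0$ when $d\ge n-1$ and $M$ has simple spectrum. Three obstacles separate this from the ideal. The width is as large as the graph. Repeated eigenvalues are excluded. Finally, the conclusion is local: the graph is assumed known, and for $d\ge n$ a generic fibre still has $2^n$ points.

We remove all three obstacles. Let $\Phi_{p-1}(X)$ be the matrix whose columns are the entrywise monomials of degree at most $p-1$ in the columns of $X$, including $\mathbf 1$. The readout of *degree* $p$ with $K$ *hops* is
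$$\mathbf r_{p,K}(M,X)=\big(X^TM^k\,\Phi_{p-1}(X)\big)_{k=0}^{K}.\tag{2}$$
The case $p=1$, $K=0$ is the sum readout, and the case $p=2$, $K=1$ contains the quadratic readout above. Define
$$w_p(y)=\min\Big\{d\in\mathbb Z_{\ge0}:\binom{d+p-1}{p-1}\ge y\Big\}.\tag{3}$$
For fixed $p$, this grows like $y^{1/(p-1)}$.

Let $d_*$ be the least number of channels for which $\mathbf r_{p,K}$ is lossless on $M$ (Definition 2.1). Our main result is that, for every $M$, every $p\ge3$ and every $K\ge1$,
$$w_p\Big(\frac n{K+1}\Big)\ \le\ d_*\ \le\ 31\,w_p\Big(\max\Big\{m,\frac n{K+1}\Big\}\Big)+124,\tag{4}$$
where $m$ is the largest eigenvalue multiplicity of $M$. The lower bound only says that the readout needs as many outputs as $X$ has entries. So when $m(K+1)\le n$, counting gives the right width up to absolute constants, whatever the structure of the graph.

**Table 1:** What a readout determines at a generic signal, for fixed $p\ge3$.

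| Readout | Assumption | Channels | Determines |
|---|---|---|---|
| $(X^TX,X^TMX)$ (Anonymous, 2026) | $m=1$, $M$ known | $n-1$ | $X$ up to finite ambiguity |
| Third moment (Chiantini et al., 2017) | none | $\Theta(\sqrt n)$ | the set of rows of $X$ |
| $\mathbf r_{p,K}$ (Theorem 3.1) | $m(K+1)\le n$ | $\Theta((n/K)^{1/(p-1)})$ | $(M,X)$ up to relabelling |
| $\mathbf r_{p,K}$ (Theorem 3.1) | none | $O(\max(m,n/K)^{1/(p-1)})$ | $(M,X)$ up to relabelling |

**Contributions.**

- We prove the trade-off (4) between channels, hops and degree (Theorem 3.1). The upper bound comes from a result for arbitrary spaces of filters, which need not be symmetric or commute (Theorem 3.2).
- We show that the widths needed for $\delta=0$ and for losslessness differ by at most one, for a large class of readouts (Theorem 2.1).
- We show that no invariant polynomial readout of the same degrees improves on (4) in the worst case by more than absolute constants. Degree two cannot suffice at any width (Propositions 3.1 and 3.2).
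- We extend the upper bound to low rank signals, and to signals constant on an equitable partition (Corollaries 3.1 and 3.2).

### RELATED WORK

**Readouts and injective pooling.** Wang & Ji (2023) use the Gram matrix as a readout. Talhi et al. (2026) build nonlinear readouts from the automorphism group of the graph. Injective sum pooling of $n$ real numbers needs width at least $n$ (Wagstaff et al., 2019), and $2nd+1$ suitable invariants suffice for vectors (Amir et al., 2023; Dym & Gortler, 2025). Random vertex features make sufficiently large GNNs universal (Abboud et al., 2021). Here the readout is a fixed polynomial of low degree, and the question is its minimal width.

**Moments and orbit recovery.** Chiantini et al. (2017), building on Alexander & Hirschowitz (1995), proved that a general symmetric tensor of order at least three and subgeneric rank has a unique decomposition, with three exceptions. This gives the graph agnostic width $n^{1/(p-1)}$ with sharp constants. What is new in (4) is that hops divide $n$ by $K$. Generic tensor theory does not give this, because the propagated features of different vertices depend on each other through an arbitrary graph. Cubic invariants also separate generic orbits in the regular representation of a finite group (Bandeira et al., 2023; Edidin & Katz, 2025). That argument needs a linearly independent orbit, which is unavailable for graphs with large automorphism groups.

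**From local to global identifiability.** Results of this kind are known for secant varieties (Casarotti & Mella, 2023), for generic measurements (Gesmundo et al., 2025), and in rigidity theory under stress conditions (Connelly, 2005; Cruickshank et al., 2023). We borrow from rigidity theory the use of algebraically independent points.

**Proof techniques.** Eberly et al. (2007) showed that sparse blocks generate full Krylov spaces after preconditioning the matrix. Our Lemma A.1 is an approximate version for arbitrary filters, without preconditioning. Its proof combines greedy rank increments (Bläser et al., 2018) with supporting prices from combinatorial auctions (Dobzinski et al., 2010). Testing a Jacobian at a special configuration is standard for secant varieties (Abo et al., 2009). Lemma 3.3 is related to the tangent space arguments of Cohen & Moshkovitz (2021).

## 2 Lossless Readouts and Generic Fibre Dimension

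Products and powers of vectors in $\mathbb R^n$ are entrywise. For a vertex set $S$, we write $\mathbf 1_S$ for its indicator and $\mathbb R^S$ for the vectors supported on it. The standard basis vectors are $e_v$, and the columns of $X$ are $x_1,\dots,x_d$. A property holds for *generic* $X$ if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full measure.

**Definition 2.1.** *A readout $R$ with $d$ channels is* lossless *on $M\in\mathrm{Sym}_n$ if the following holds for each $M'\in\mathrm{Sym}_n$. For generic $X$ and all $X'\in\mathbb R^{n\times d}$,*
$$R(M',X')=R(M,X)\ \Longrightarrow\ (M',X')=(PMP^T,PX)\text{ for some permutation matrix }P.$$

There are finitely many unweighted graphs on $n$ vertices, so one generic set works against all of them at once. Taking $M'=M$, the generic fibres of a lossless invariant readout are exactly the orbits of the automorphism group.

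For a polynomial map $R$ on $\mathbb R^{n\times d}$, put
$$\delta(R)=nd-\max_X\operatorname{rank}\mathcal DR|_X.$$
By the constant rank theorem, the fibre through a generic $X$ is locally a manifold of dimension $\delta(R)$. For proper maps this is the generic fibre dimension of Anonymous (2026). In particular, losslessness forces $\delta=0$.

Call a tuple of real numbers *free* over a field $\Bbbk\subset\mathbb R$ if its entries are algebraically independent over $\Bbbk$. If $\Bbbk$ is finitely generated, free points are dense. The Jacobian criterion states that, if $R$ has coefficients in $\Bbbk$ and $X$ is free over $\Bbbk$, then
$$\operatorname{trdeg}_\Bbbk\Bbbk(R(X))=\operatorname{rank}\mathcal DR|_X=nd-\delta(R).\tag{5}$$

**Definition 2.2.** *A* multilinear readout *is given by multilinear forms $T_1,\dots,T_N$ on $\mathbb R^n$ of positive orders. For each $d\ge1$, the map $R_d(X)$ lists their values on all tuples of columns of $X$, with repetitions allowed.*

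Up to repeated entries, $\mathbf r_{p,K}$ is the multilinear readout with forms $\langle M^kx,\,y_1\cdots y_j\rangle$, for $0\le k\le K$ and $0\le j<p$.

**Lemma 2.1.** *If $\delta(R_{d_0})=0$, then $\delta(R_d)=0$ for all $d\ge d_0$.*

*Proof.* Take $X$ generic and $H\in\ker\mathcal DR_d|_X$. Any $d_0$ columns of $H$ lie in the kernel of $\mathcal DR_{d_0}$ at the matching columns of $X$, so they vanish. □

**Proposition 2.1.** *Let $R,R'$ be multilinear readouts on $\mathbb R^n$ whose forms $T_i,T_i'$ have matching orders. Suppose $\delta(R_{d_0})=0$ and $d>d_0$. For generic $X$, every solution of $R'_d(X')=R_d(X)$ has the form $X'=QX$, where $Q$ is invertible and*
$$T_i'(Qy,\dots,Qy)=T_i(y,\dots,y)\quad\text{for all }i\text{ and all }y\in\mathbb R^n.\tag{6}$$

*Proof.* Let $\Bbbk$ be the field generated by the coefficients of the forms. First take $X$ free over $\Bbbk$. Split off the last columns, writing $X=[X_0\mid x]$ and $X'=[X_0'\mid x']$.

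By Lemma 2.1 and (5), the common value $R_{d-1}(X_0)=R'_{d-1}(X_0')$ generates a field of transcendence degree $n(d-1)$ over $\Bbbk$. This field lies in both $\Bbbk(X_0)$ and $\Bbbk(X_0')$. Hence $X_0'$ is free over $\Bbbk$, and $\mathcal DR'_{d-1}$ is injective at $X_0'$. Moreover $L=\Bbbk(X_0,X_0')$ is algebraic over $\Bbbk(X_0)$. It follows that $x$ is free over $L$.

Let $Ay$ list the values of all the $T_i$ with $y$ in one slot and columns of $X_0$ in the others. Define $A'$ in the same way from $T_i'$ and $X_0'$. Both matrices have entries in $L$. If $Ay=0$, then $[y\mid0]$ lies in the kernel of $\mathcal DR_{d-1}|_{X_0}$. So $A$ is injective, and likewise so is $A'$.

Equality of the readouts gives $A'X'=AX$. Choose a left inverse $A^+$ of $A'$ with entries in $L$, and put $Q=A^+A$. Then $X'=QX$. In particular,
$$A'Qx=Ax,\qquad T'_i(Qx,\dots,Qx)=T_i(x,\dots,x).$$
These are polynomial equations over $L$ that hold at the free point $x$, so they hold identically. The first shows that $Q$ is invertible, and the second is (6).

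The set of $X$ for which the conclusion fails is semialgebraic, by the Tarski–Seidenberg theorem. It contains no free point, so it has empty interior. It therefore lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Ch. 2). □

**Theorem 2.1.** *Consider a multilinear readout whose forms depend on $M$ and include $\langle x,y\rangle$, $\langle Mx,y\rangle$ and $\langle x,yz\rangle$. If it has $\delta=0$ on $M$ with $d_0$ channels, then it is lossless on $M$ for all $d\ge d_0+1$.*

*Proof.* Apply Proposition 2.1 to the forms of $M$ and $M'$. The three named forms are symmetric, so we may polarise (6). Thus $Q$ is orthogonal, $Q^TM'Q=M$, and
$$\langle Qx,(Qy)(Qz)\rangle=\langle x,yz\rangle=\langle Qx,Q(yz)\rangle.$$
Hence $Q$ is an automorphism of the algebra $\mathbb R^n$. It permutes the minimal idempotents $e_v$, so it is a permutation matrix. □

## 3 The Number of Channels of a Lossless Readout

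### 3.1 The Trade-off

**Theorem 3.1.** *Let $p\ge3$ and $K\ge1$. Let $M\in\mathrm{Sym}_n$ have largest eigenvalue multiplicity $m$, and put $s=\max\{m,\lceil n/(K+1)\rceil\}$.*

1. *If $d\ge31(w_p(s)+4)$, then $\mathbf r_{p,K}$ is lossless on $M$. For $p=3$, it suffices that $d\ge21(w_3(s)+3)$.*
2. *If $1\le d<w_p(n/(K+1))$, then $\delta(\mathbf r_{p,K})>0$.*

We prove the first part in greater generality. For a linear space $\mathcal F$ of real $n\times n$ matrices, write $\mathcal Fx=\{Fx:F\in\mathcal F\}$. Define its *span number* by
$$s(\mathcal F)=\min\{s:\ \mathcal Fx_1+\dots+\mathcal Fx_s=\mathbb R^n\text{ for some }x_1,\dots,x_s\}.$$
Let $\mathbf r_{p,\mathcal F}(X)$ list the matrices $(FX)^T\Phi_{p-1}(X)$, for $F$ in a spanning set of $\mathcal F$.

**Theorem 3.2.** *Let $p\ge3$ and $s(\mathcal F)\le s$, with $s$ an integer. Then $\delta(\mathbf r_{p,\mathcal F})=0$ for all $d\ge31w_p(s)+117$. For $p=3$, this holds for all $d\ge21w_3(s)+62$.*

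For symmetric filters, the quadratic readout $(X^TFX)_{F\in\mathcal F}$ needs $d\ge s(\mathcal F)$ to reach $\delta=0$. Otherwise some $y\ne0$ is orthogonal to every $\mathcal Fx_a$, and $[y\mid0]$ lies in the kernel of the Jacobian. Since $w_3(s)\le\sqrt{2s}$, the cubic readout needs at most a constant times the square root of the quadratic width, for every such space of filters.

The span number of polynomial filters is a standard fact about block Krylov spaces (cf. Chen, 2024, §9.3).

**Lemma 3.1.** *Let $M$ be diagonalisable over $\mathbb R$, with multiplicities at most $m$. Then $\mathcal F=\operatorname{span}(\mathrm{id},M,\dots,M^K)$ has span number at most $s=\max\{m,\lceil n/(K+1)\rceil\}$.*

*Proof.* Sort an eigenbasis by eigenvalue, and let $x_a$ be the sum of the vectors whose index is $a$ modulo $s$. This sum has at most $K+1$ terms, with distinct eigenvalues. By Lagrange interpolation, $\mathcal Fx_a$ contains each term. □

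*Proof of Theorem 3.1.* The first part follows from Lemma 3.1, Theorem 3.2 and Theorem 2.1. In the second part, the readout has $(K+1)d\binom{d+p-1}{p-1}<nd$ outputs. □

### 3.2 Colourings and the Leibniz Rule

Theorem 3.2 rests on two lemmas. The first colours the vertices so that the filtered powers of a single vector can take arbitrary values on each colour class.

**Lemma 3.2.** *Let $L\subset\mathbb R$ be a field and $A$ a vertex set. Let $\mathcal F$ be a space of linear maps $\mathbb R^n\to\mathbb R^A$, spanned by matrices with entries in $L$. Suppose $\mathcal Fx_1+\dots+\mathcal Fx_s=\mathbb R^A$ for some $x_1,\dots,x_s$. Let $b,t$ be positive integers with*
$$t\ge3+2(s+1)/b.\tag{7}$$
*Then $A$ has a partition into possibly empty sets $S_1,\dots,S_t$ such that, for every $\theta\in\mathbb R^n$ free over $L$,*
$$\mathbf 1_{S_i}\sum_{k=1}^{2b}\mathcal F\theta^k=\mathbb R^{S_i}\qquad(1\le i\le t).$$

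The algebra $\mathbb R^n$ has no nonzero derivations. The second lemma is a quantitative form of this fact, in which the Leibniz rule is assumed at only one point.

**Lemma 3.3.** *Let $L\subset\mathbb R$ be a field, $B\in L^{n\times n}$ and $x\in\mathbb R^n$. If $B(x^2)=2x\,(Bx)$, then*
$$\operatorname{trdeg}_LL(x)\le n-\tfrac15\,|\operatorname{supp}Bx|.$$

The proofs are in Sections A.1 and A.2. For $p\ge4$ we also use the following case of the theorem of Alexander & Hirschowitz (1995).

**Theorem 3.3** (see Brambilla & Ottaviani, 2008, Thm. 1.1). *Let $k\ge3$ and $t(q+1)<\binom{q+k}{k}$. There are points $\xi_1,\dots,\xi_t\in\mathbb Q^q$ at which a polynomial of degree at most $k$ can have arbitrary prescribed values and gradients.*

The strict inequality excludes the exceptional triples $(q,k,t)=(2,4,5),(3,4,9),(4,3,7),(4,4,14)$. The general points in that theorem can be taken rational, since rational points are Zariski dense.

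### 3.3 A Signal with Injective Jacobian

*Proof of Theorem 3.2.* By Lemma 2.1, it is enough to find one signal, with at most the stated number of columns, at which the Jacobian is injective. Our signal consists of colour channels and powers of six free vectors. We show that any kernel direction acts like a derivation on these vectors, and then rule this out by counting transcendence degrees.

**Parameters.** Write $w=w_p(s)$.

For $p=3$, put $b=w+2$, $t=w+5$ and $q=t-1$. Then (7) holds, because $2s+2\le(w+1)(w+2)+2\le(w+2)^2$.

For $p\ge4$, put $q=w+3$, $b=2(q+1)$ and $t=3+\lceil(s+1)/(q+1)\rceil$. Again (7) holds. Three applications of Pascal's rule give
$$\binom{q+p-1}{p-1}\ge s+\binom{q+2}2+\binom{q+1}2+\binom q2>s+4(q+1)\ge t(q+1).\tag{8}$$

**The colouring.** Let $\Bbbk$ be the field generated by the entries of a basis of $\mathcal F$. Choose $\theta_1,\dots,\theta_6\in\mathbb R^n$ jointly free over $\Bbbk$. Lemma 3.2 gives a partition $S_1,\dots,S_t$ of the vertices. For each $j$ and each $v\in S_i$, it also gives a vector
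$$z_{jv}=\sum_{k=1}^{2b}F_{jvk}\,\theta_j^k\quad\text{with}\quad F_{jvk}\in\mathcal F,\qquad\mathbf 1_{S_i}z_{jv}=e_v.\tag{9}$$
This is a linear system over $\Bbbk(\theta_j)$, so we may take $F_{jvk}$ to have entries in that field.

**The colour channels.** We choose points $\xi_1,\dots,\xi_t\in\mathbb Q^q$ and polynomials $\chi_i$ of degree at most $p-2$ such that $\chi_i(\xi_l)$ is $1$ for $l=i$ and $0$ otherwise.

For $p=3$, take the vertices of a simplex and its barycentric coordinates, so that $\sum_i\chi_i=1$. For $p\ge4$, take the points from Theorem 3.3 in degree $p-1$, as (8) permits. Then take $\chi_i$ to be a partial derivative of a polynomial with suitably prescribed gradients.

Let $y_1,\dots,y_q$ be the columns of the matrix whose row $v$ is $\xi_i$ for $v\in S_i$. Then $\chi_i(y_1,\dots,y_q)=\mathbf 1_{S_i}$.

**The signal.** The columns of $X$ are
$$\theta_j^k,\qquad y_a,\qquad\theta_jy_a\qquad(1\le j\le6,\ 1\le k\le2b,\ 1\le a\le q).$$
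For $p\ge4$, this makes $12b+7q=31w+117$ columns.

For $p=3$ we add $2t$ more. Define $P_if=f-\sum_{v\in S_i}f_v\,z_{1v}$. This is a projection onto $\mathbb R^{S_i^c}$ with entries in $\Bbbk(\theta_1)$. Put
$$Z_i=\sum_{k=1}^{2b}P_i\mathcal F\theta_2^k.$$
Every vector in $Z_i$ vanishes on $S_i$ and is a sum of filtered columns of $X$. Apply Lemma 3.2 to $P_i\mathcal F$ over $\Bbbk(\theta_1)$. It shows that
$$\psi_1Z_i+\dots+\psi_tZ_i=\mathbb R^{S_i^c}\tag{10}$$
holds when the $\psi_a$ are the indicators of a suitable partition. Hence (10) holds for generic $\psi_1,\dots,\psi_t\in\mathbb R^n$. Fix one choice that works for all $i$. Put $\lambda=\sum_ii\,\mathbf 1_{S_i}$, and add the columns $\psi_a$ and $\psi_a'=\lambda\psi_a$. The total is $12b+7q+2t=21w+62$.

**The kernel equations.** Let $H\in\ker\mathcal D\mathbf r_{p,\mathcal F}|_X$. We treat each listed column as a separate variable, even if two have equal values. Write $H[x]$ for the column of $H$ in the position of the column $x$, and abbreviate $\dot\theta_j=H[\theta_j]$. For a polynomial $g$ in the column variables, let $H[g]\in\mathbb R^n$ be the derivative of $g(X)$ in the direction $H$. Then
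$$\langle F\,H[x],\,g(X)\rangle+\langle Fx,\,H[g]\rangle=0\tag{11}$$
for every $F\in\mathcal F$, every column $x$, and every $g$ of degree at most $p-1$. In particular, if $g(X)=0$, then $H[g]$ is orthogonal to all filtered columns.

**Step 1: $H[y_a]=0$ for all $a$.**

Suppose $p\ge4$, and fix $i$ and $a$. By Theorem 3.3, there is a polynomial $g$ of degree at most $p-1$ in the colour channels that vanishes at every $\xi_l$. We can require its gradient to be the $a$-th unit vector at $\xi_i$, and zero at the other points. Then $g(X)=0$ and $H[g]=\mathbf 1_{S_i}H[y_a]$. Pairing with $z_{1v}$ for $v\in S_i$ shows that $H[y_a]$ vanishes on $S_i$.

Suppose $p=3$, and take $g=\chi_i\cdot(\psi_a'-i\psi_a)$. Then $g(X)=0$, and $H[g]$ equals $(\lambda-i\mathbf 1)\psi_aH[\chi_i]$ outside $S_i$. Pairing with $Z_i$ and using (10), we find that $H[\chi_i]$ is supported on $S_i$. These supports are disjoint and $\sum_iH[\chi_i]=0$, so every $H[\chi_i]$ is zero. Each coordinate $y_a$ is a linear combination of the $\chi_i$, so $H[y_a]=0$.

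**Step 2: $H$ is induced by a matrix that obeys the Leibniz rule on the columns.**

Fix $j$. Put $\dot z_{jv}=\sum_kF_{jvk}H[\theta_j^k]$, and define $B_j\in\mathbb R^{n\times n}$ by
$$(B_jf)_v=-\langle\dot z_{jv},\,\mathbf 1_{S_i}f\rangle\qquad(v\in S_i).$$
This matrix is block diagonal with respect to the colour classes. By (9) and (11), for $g$ of degree at most $p-1$,
$$g(X)=\mathbf 1_{S_i}f\ \text{ and }\ H[g]=\mathbf 1_{S_i}f'\quad\Longrightarrow\quad B_jf=f'\text{ on }S_i.\tag{12}$$
Apply this to $g=\chi_i\cdot x$, for each $i$ and any column $x$. Step 1 gives $H[\chi_i]=0$, so
$$H[x]=B_jx\quad\text{for every column }x.\tag{13}$$
Since $y_a$ is constant on each block of $B_j$, it follows that $H[\theta_ly_a]=y_a\dot\theta_l$ for all $l$ and $a$.

We now express $\theta_l\mathbf 1_{S_i}$ without raising the degree. In each nonconstant monomial of $\chi_i$, replace one factor $y_a$ by the column $\theta_ly_a$. Multiply the constant term by the column $\theta_l$. The resulting polynomial $\chi_{il}$ has degree at most $p-2$, and it satisfies
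$$\chi_{il}(X)=\mathbf 1_{S_i}\theta_l,\qquad H[\chi_{il}]=\mathbf 1_{S_i}\dot\theta_l.$$
Applying (12) to $g=\chi_{il}\cdot x$ for each $i$ gives
$$B_j(\theta_lx)=\dot\theta_l\,x+\theta_l\,H[x]\quad\text{for every }l\text{ and every column }x.\tag{14}$$

We draw two consequences. First, (13), (14) and induction on $k$ give $H[\theta_j^k]=k\theta_j^{k-1}\dot\theta_j$. So the entries of $B_j$ are linear forms in $\dot\theta_j$ with coefficients in $\Bbbk(\theta_j)$. Second, taking $x=\theta_l$ gives
$$B_j\theta_l=\dot\theta_l,\qquad B_j(\theta_l^2)=2\theta_l\,(B_j\theta_l).\tag{15}$$

**Step 3: $H=0$.**

Choose $j$ to minimise $\sigma=|\operatorname{supp}\dot\theta_j|$. If $\sigma=0$, then $B_j=0$, and $H=0$ by (13).

Suppose $\sigma\ge1$. Rescale $H$ so that some entry of $\dot\theta_j$ equals $1$. The field $L=\Bbbk(\theta_j,\dot\theta_j)$ then has transcendence degree at most $n+\sigma-1$ over $\Bbbk$. It contains the entries of $B_j$. For each of the five indices $l\ne j$, Lemma 3.3 and (15) give $\operatorname{trdeg}_LL(\theta_l)\le n-\sigma/5$. As the six vectors are jointly free over $\Bbbk$,
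$$6n\le(n+\sigma-1)+5(n-\sigma/5)=6n-1.$$
This is a contradiction. □

### 3.4 Optimality Among Polynomial Readouts

The readout (2) uses only a small part of the available invariants. In the worst case, the others do not help beyond absolute constants.

**Proposition 3.1.** *Let $1\le m<n$. There is a connected weighted graph on $n$ vertices, whose Laplacian $M$ has multiplicities at most $m$, with the following property. Let $R$ be any polynomial map satisfying (1), of degree at most $K$ in the matrix and at most $p\ge2$ in the signal. If $\delta(R(M,\cdot))=0$, then*
$$d\ge w_p\big(\max\{m,\lceil n/(K+1)\rceil\}\big)-1.$$

*Proof.* Take a star with positive edge weights $c_1,\dots,c_{n-1}$. Let the first $m$ weights be equal, with no other coincidences. An eigenvector with eigenvalue $\lambda$ that vanishes at the centre is supported on the leaves with $c_v=\lambda$, and its entries sum to zero. Such vectors span at most $m-1$ dimensions, so all multiplicities are at most $m$.

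The Laplacian is linear in $c$. Regard $c$ as variable and fix the row of $X$ at the centre. Then $R$ is symmetric in the pairs $(c_v,X_v)$, where $X_v$ is the row at leaf $v$. In characteristic zero, such polynomials are generated by the power sums $\sum_vc_v^kX_v^\alpha$ (see Rydh, 2007). Comparing bihomogeneous parts, only those with $k\le K$ and $|\alpha|\le p$ are needed.

Put $N=\binom{d+p-1}{p-1}$. There are at most $dN$ exponents with $1\le|\alpha|\le p$. So for fixed $c$, the dependence on the $(n-1)d$ leaf entries factors through at most $(K+1)dN$ polynomials. Thus $\delta=0$ forces $N\ge(n-1)/(K+1)$.

For our weights, $R$ is also symmetric in the first $m$ leaf rows alone. The same count gives $N\ge m$. Hence $N+1\ge\max\{m,\lceil n/(K+1)\rceil\}$. Increasing $d$ by one increases $N$ by at least one, which proves the claim. □

**Proposition 3.2.** *Let $n\ge3$. For any $d$ and $K$, the readout $\mathbf r_{2,K}$ is not lossless on any graph Laplacian. On a vertex-transitive graph, no invariant readout of degree at most two in $X$ is lossless.*

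*Proof.* The matrix $U=\frac2n\mathbf 1\mathbf 1^T-\mathrm{id}$ is orthogonal and fixes $\mathbf 1$. It is not a permutation, so for generic $X$ the signal $UX$ is not a relabelling of $X$. It commutes with every matrix that has constant row and column sums. These include the powers of a Laplacian, and the matrices of all bilinear forms invariant under a transitive group. The invariant linear forms of such a group are multiples of $\mathbf 1^T$. In both cases, $UX$ and $X$ therefore have the same readout. □

### 3.5 Structured Signals

Learned features often have rank far below $n$ and $d$. The bound of Theorem 3.1 only needs to hold for the rank.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\rho\ge31(w_p(s)+4)$ and fix $M'$. For generic $X_0\in\mathbb R^{n\times\rho}$ and every $C\in\mathbb R^{\rho\times d}$ of rank $\rho$, the implication of Definition 2.1 holds for $\mathbf r_{p,K}$ at $X=X_0C$.*

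*Proof.* Let $C^+$ be a right inverse of $C$. By multilinearity, $(M',X'C^+)$ and $(M,X_0)$ have equal readouts. So $M'=PMP^T$ and $X'C^+=PX_0$. The Gram matrices of $X$ and $X'$ agree, and $X(\mathrm{id}-C^+C)=0$. Hence $X'=X'C^+C=PX$. □

Message passing on discrete labels produces signals that are constant on the cells of an equitable partition. Let $\Pi\in\{0,1\}^{n\times\bar n}$ be its membership matrix, so that $M\Pi=\Pi\bar M$ for a quotient matrix $\bar M$.

**Corollary 3.2.** *Let $p\ge3$, $K\ge1$, $\bar s=\max\{m,\lceil\bar n/(K+1)\rceil\}$ and $d\ge31(w_p(\bar s)+4)$. For generic $Y\in\mathbb R^{\bar n\times d}$, the equality $\mathbf r_{p,K}(M,\Pi Y')=\mathbf r_{p,K}(M,\Pi Y)$ forces $Y'=PY$. Here $P$ is a permutation of the cells that preserves their sizes and $\bar M$.*

*Proof.* Put $D=\Pi^T\Pi$. As a function of $Y$, the readout is $\mathbf r_{p,\mathcal F}$ with $\mathcal F=\operatorname{span}\{D\bar M^k:0\le k\le K\}$. The matrix $\bar M$ represents $M$ on an invariant subspace, and $D$ is invertible. So $s(\mathcal F)\le\bar s$ by Lemma 3.1. Apply Theorem 3.2 and Proposition 2.1, and repeat the proof of Theorem 2.1 with the inner product $\langle Dx,y\rangle$. □

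## 4 Discussion

Hops and degree reduce the required width in different ways, and the two savings compound. Hops divide $n$ by $K+1$ until the largest multiplicity is reached. Degree $p$ then takes the $(p-1)$-th root. For fixed $p$ and $m(K+1)\le n$, the resulting lossless readout has $O(nd)$ outputs, which is the size of the signal up to a constant.

**Implications for GNN design.** The readout (2) has no parameters, and it needs neither an eigendecomposition nor the automorphism group. Theorem 3.1 gives the following lossless choices.

- If the spectrum is simple, degree three with $n-1$ hops needs at most $63$ channels, for every $n$.
- If $m\le n^{2/3}$, degree three works with $O(n^{1/3})$ hops and $O(n^{1/3})$ channels.
- On any graph, with $n-1$ hops, degree and width $O(1+\log m)$ suffice.

Theorem 2.1 also justifies the fibre dimension as a design criterion. For a given graph, Jacobian ranks at random signals locate the exact lossless width to within one channel.

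**Assumptions and limitations.** We have not optimised the constants, and the bounds improve on $d=n$ only for large graphs. When $m(K+1)>n$, our upper bound is optimal in the worst case, but individual graphs may need fewer channels. Some genericity is unavoidable, since (2) cannot distinguish regular graphs of equal size and degree from a constant signal. The exceptional set depends on the competing matrix $M'$. The results therefore cover any countable family of competitors for almost every signal, but not a continuum of unknown edge weights. Finally, they concern exact readout values. We prove neither a bound on sensitivity to noise nor an efficient decoding algorithm.

## AI USE STATEMENT

The results, proofs and text of this paper were produced by an AI model. The proofs have not been machine checked.

## A Mathematical Proofs

### A.1 Sparse Signals and Colourings

We first show that channels with disjoint supports lose only a constant factor in spanning power.

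**Lemma A.1.** *Let $\mathcal F$ be a space of linear maps from $\mathbb R^n$ to a finite dimensional space $E$. Suppose $E=\mathcal Fx_1+\dots+\mathcal Fx_s$. For each $b\ge1$, there are vectors $f_1,\dots,f_b$ with pairwise disjoint supports such that*
$$\dim E\le\Big(3+\frac{2(s+1)}b\Big)\dim(\mathcal Ff_1+\dots+\mathcal Ff_b).$$

*Proof.* Choose disjointly supported $f_1,\dots,f_b$ maximising $r=\dim\sum_a\mathcal Ff_a$. If $r=0$, then $E=0$, so assume $r\ge1$. Extend the supports to a partition $T_1,\dots,T_b$ of the vertices.

*Assigning prices to vertices.* Choose $r$ independent vectors of the form $F_if_{a_i}$, with $F_i\in\mathcal F$. Then
$$\omega(\eta)=\bigwedge_{i=1}^rF_i(\mathbf 1_{T_{a_i}}\eta)\in\textstyle\bigwedge^rE$$
is a nonzero homogeneous polynomial of degree $r$ in $\eta\in\mathbb R^n$. Pick $\gamma\in\mathbb R^n$ such that a unique exponent $\mu$ occurring in $\omega$ minimises $\langle\gamma,\mu\rangle$. Its coefficient is
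$$\omega_\mu=\lim_{\tau\downarrow0}\tau^{-\langle\gamma,\mu\rangle}\,\omega(\tau^{\gamma_1},\dots,\tau^{\gamma_n}).$$
Decomposable tensors form a closed set. So $\omega_\mu$ is the wedge of a basis of some $r$-dimensional subspace $V\subset E$.

Write $\mu(T)=\sum_{u\in T}\mu_u$. The prices $\mu_u$ sum to $r$, so we may assume $\mu(T_1)\le r/b$. Define $\nu(x)=\dim\big((V+\mathcal Fx)/V\big)$. We claim that
$$\nu(x)\le\mu(\operatorname{supp}x)+r/b\quad\text{for all }x\in\mathbb R^n.\tag{16}$$

Let $\zeta$ be the wedge of $\nu(x)$ vectors of $\mathcal Fx$ that are independent modulo $V$. Then $\omega(\eta)\wedge\zeta$ contains the monomial $\eta^\mu$. Put $T=T_1\cup\operatorname{supp}x$, and split each factor of $\omega$ as
$$F_i(\mathbf 1_{T_{a_i}\setminus T}\,\eta)+F_i(\mathbf 1_{T_{a_i}\cap T}\,\eta).$$
The part of $\omega(\eta)\wedge\zeta$ of degree $\mu(T)$ in the variables indexed by $T$ is nonzero. So some term of the expansion with exactly $\mu(T)$ factors of the second kind is nonzero at some $\eta$. Its other $r-\mu(T)+\nu(x)$ factors are independent. They lie in
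$$\mathcal Fx+\sum_{a=2}^b\mathcal F(\mathbf 1_{T_a\setminus T}\,\eta),$$
which comes from $b$ disjointly supported vectors. Maximality of $r$ gives $\nu(x)\le\mu(T)$, and (16) follows.

*Bounding $E$.* Choose $x$ maximising $\nu(x)-2\mu(\operatorname{supp}x)$, and put $\nu=\nu(x)$. The maximum is nonnegative, since $x=0$ is allowed. With (16), this gives $\nu\le\nu/2+r/b$. So $\nu\le2r/b$.

Write $\mathcal F=\mathcal F_0\oplus\mathcal F_1$, where $\mathcal F_0=\{F:Fx\in V\}$ and $\dim\mathcal F_1=\nu$. Put $W=V+\mathcal Fx$. For each vertex $u$, let $k_u=\dim\big((W+\mathcal F_0e_u)/W\big)$.

Consider $x+\varepsilon e_u$ for small $\varepsilon\ne0$, and work modulo $V$. Its image under $\mathcal F_0$ is $\mathcal F_0e_u$. Its images under a basis of $\mathcal F_1$ tend to a basis of $W/V$. Hence $\nu(x+\varepsilon e_u)\ge\nu+k_u$, and the choice of $x$ forces $k_u\le2\mu_u$. Therefore
$$\dim\Big(W+\sum_u\mathcal F_0e_u\Big)\le r+\nu+2r.$$
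This space and the spaces $\mathcal F_1x_1,\dots,\mathcal F_1x_s$ together span $E$. So $\dim E\le3r+(s+1)\nu\le3r+2(s+1)r/b$. □

*Proof of Lemma 3.2.* Let $Z(\theta)$ be the matrix with rows indexed by $A$ and columns $F\theta^k$. Here $1\le k\le2b$, and $F$ runs through a basis of $\mathcal F$ with entries in $L$. Its minors are polynomials in $\theta$ over $L$. So at any free $\theta$, every set $S$ of rows has the largest rank that it attains at any point. Call this rank $\rho(S)$.

We show that $\rho(S)\ge|S|/t$. Apply Lemma A.1 to the maps $x\mapsto\mathbf 1_S(Fx)$, with $E=\mathbb R^S$. By (7), it gives a partition $T_1,\dots,T_b$ and vectors $f_a\in\mathbb R^{T_a}$ with
$$\dim\Big(\mathbf 1_S\sum_a\mathcal Ff_a\Big)\ge|S|/t.$$
By Hermite interpolation, there is a polynomial $\pi_a$ of degree at most $2b$ that vanishes at $0,1,\dots,b$, with derivative $1$ at $a$ and derivative $0$ at the other points of $\{1,\dots,b\}$. Put
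$$\theta_\varepsilon=\sum_a(a\mathbf 1_{T_a}+\varepsilon f_a).$$
The vector $\pi_a(\theta_\varepsilon)/\varepsilon$ lies in the span of $\theta_\varepsilon,\dots,\theta_\varepsilon^{2b}$, and it tends to $f_a$ as $\varepsilon\to0$. Lower semicontinuity of rank gives $\rho(S)\ge|S|/t$.

The covering theorem of Edmonds (1965) states that a matroid splits into $t$ independent sets if every subset $S$ has rank at least $|S|/t$. Applied to the row matroid with rank function $\rho$, it gives the required partition. □

### A.2 The Leibniz Rule at One Point

*Proof of Lemma 3.3.* Put $\Omega=L(x)$. Choose a vertex set $A$ such that $(x_u)_{u\in A}$ is a transcendence basis of $\Omega$ over $L$. Let $C$ be its complement and $c=|C|$. We must show that $|\operatorname{supp}Bx|\le5c$.

For $u\in A$, the partial derivative with respect to $x_u$ extends uniquely to an $L$-linear derivation $\partial_u$ of $\Omega$. It acts entrywise on $\Omega^n$ and commutes with $B$. Put $h_u=\partial_ux$. Then
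$$h_u\in e_u+\Omega^C,\qquad\partial_vh_u\in\Omega^C\qquad(u,v\in A).$$
Let $N=\Omega^C+B\,\Omega^C+x\,(B\,\Omega^C)$, and let $\bar N$ be its projection to the coordinates in $A$. Then $\dim_\Omega\bar N\le2c$.

Applying $\partial_u$ to $B(x^2)=2x\,(Bx)$ gives
$$B(xh_u)=h_u\,(Bx)+x\,(Bh_u).\tag{17}$$
Now apply $\partial_v$ with $v\in A\setminus\{u\}$, and write $k=\partial_vh_u$. This gives
$$h_u\,(Bh_v)+h_v\,(Bh_u)=B(h_uh_v+xk)-k\,(Bx)-x\,(Bk).$$
Both $h_uh_v$ and $k$ lie in $\Omega^C$, so the right side lies in $N$. Hence
$$(Bh_v)_u\,e_u+(Bh_u)_v\,e_v\in\bar N\qquad(u,v\in A,\ u\ne v).\tag{18}$$

Let $N_1$ be the span of the vectors (18), and let $c_1=\dim N_1\le2c$. Let $A_1$ be the union of their supports. The space $N_1$ has a basis of vectors with at most two nonzero entries, so $|A_1|\le2c_1$. Put $A_0=A\setminus A_1$. By the definition of $A_1$,
$$(Bh_u)_v=0\qquad(v\in A_0,\ u\in A\setminus\{v\}).\tag{19}$$
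Let $N_0$ be the projection of $\bar N$ to the coordinates in $A_0$. This projection kills $N_1$, so $\dim N_0\le2c-c_1$.

Take $u\in A_0$. Since $xh_u-x_uh_u\in\Omega^C$, equation (17) shows that
$$h_u\,(Bx)+(x-x_u\mathbf 1)\,(Bh_u)\in N.$$
By (19), the projection of this vector to $A_0$ is $(Bx)_ue_u$. So at most $2c-c_1$ vertices of $A_0$ lie in the support of $Bx$. Adding the vertices of $C$ and $A_1$,
$$|\operatorname{supp}Bx|\le c+2c_1+(2c-c_1)\le5c.\qquad\square$$
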